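# Optimal References for Spectral Clustering of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear optimal transport (LOT) makes it affordable to cluster many discrete distributions. Each distribution is matched to one reference of $m$ points, and the matched point lists are compared in Euclidean distance. The choice of reference is thought to matter little, yet a finite reference can tear one cluster apart or merge two. In this work, we ask which reference separates the closest clusters. We prove that the smallest Wasserstein separation that an $m$-point reference in $\mathbb R^d$ can always resolve has order $m^{-1/d}$ for $d\ge3$ and $\sqrt{(\log m)/m}$ for $d=2$. An explicit Cantor-type set attains both rates. The lower bounds hold even for uniform $m$-point distributions, on which LOT loses no information. Grids and Gaussian samples are worse than the optimum by a power of $m$.

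## 1. Introduction and Related Works

Documents, images and point clouds are often modeled as discrete distributions. Wang, Qiao and Fan [1] cluster such data by applying spectral clustering to a neighborhood graph of the distributions. Their scalable variant, DDSC$_{\rm LOT}$, replaces pairwise Wasserstein distances by LOT distances [2]. It draws the reference points from a normal distribution, relying on numerical evidence [3] that this choice has little effect.

**We ask what the best reference is.** A connectivity-based method needs nearby distributions to stay near and separated distributions to stay apart. Existing theory leaves three gaps:

- **Stability results concern continuous references.** For suitable reference densities, LOT is Hölder continuous [4], and the sharp exponent $1/3$ is known for uniform and log-concave ones [5, 6]. A finite reference instead orders point clouds, and no continuous ordering exists when $d\ge2$ [7].
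- **Finite references are treated as approximations of regular measures.** The guarantees in [8] also assume regular data. For arbitrary data, the best bound we know is due to Ford [10, Theorem 3.1], building on Carlier, Delalande and Mérigot [9]. It bounds the distance between two optimal plans with the same marginals, and for $m$ reference points it gives at best $O(m^{-1/(2d)})$.
- **The optimum is unknown.** We know of no result that optimizes the worst-case error over all $m$-point references.

Our contributions are as follows. Put
$$\Delta_m=\sqrt{(\log m)/m}\quad(d=2),\qquad \Delta_m=m^{-1/d}\quad(d\ge3).$$

- We construct a data-independent reference that recovers all densely sampled clusters separated by $C\Delta_m$ (Theorems 1 and 2). No regularity is required of the distributions.
- We prove that every reference fails at separation $c\Delta_m$ (Theorem 3). Evenly spread references fail at a polynomially larger separation (Theorem 4).
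- For $d\ge3$, we obtain Hölder stability of optimal maps from a source of arbitrarily small dimension (Corollary 1). The theory in [10] requires dimension above $d-1$.

Our planar reference is essentially Szekeres's configuration with no angle close to $\pi$ [11]. Erdős and Füredi [12] used related sets in higher dimensions. The idea that separated scales make transport hierarchical appears, for anisotropic costs, in [13]. The main new step here is a sharp bound on the cells of *every* power diagram of our reference.

**Notations.** We fix $d\ge2$ and let $m\ge2$. Positive constants $c,C$ depend only on $d$ unless stated otherwise. $B$ is the closed unit ball of $\mathbb R^d$, $\mathcal P$ is the set of probability measures on $B$, and $W$ is the 2-Wasserstein distance. For $Z=(z_1,\dots,z_m)$ we write $\|Z\|^2=\frac1m\sum_i|z_i|^2$. The empty set has diameter zero.

## 2. Preliminary Knowledge

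### 2.1 Linear Optimal Transport

A *reference* is a set $R=\{r_1,\dots,r_m\}$ of distinct points, each of mass $1/m$. A plan from $R$ to $\mu\in\mathcal P$ is the law of a pair $(r_I,Y)$ with $I$ uniform and $Y\sim\mu$. It is optimal if it maximizes $\mathbb E\langle r_I,Y\rangle$, and we denote the maximum by $\Gamma(\mu)$. Translating or positively rescaling a marginal preserves optimality, so we assume $R\subset B$.

An optimal plan embeds $\mu$ as the list $Z$ with $z_i=\mathbb E[Y\mid I=i]$. If $\nu$ is embedded as $Z'$, the LOT distance used in [1] is
$$D_R(\mu,\nu)=\|Z-Z'\|.$$
Our guarantees hold for every choice of optimal plans. In our counterexamples, the plans are unique.

### 2.2 Duality and Power Cells

For $h\in\mathbb R^m$ and $\xi\ge0$, define
$$\psi(y)=\max_i\,(\langle r_i,y\rangle-h_i),\qquad g_i(y)=\psi(y)+h_i-\langle r_i,y\rangle,\qquad L_i^\xi=\{y\in B:g_i(y)\le\xi\}.$$
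The functions $g_i$ are convex and nonnegative. The sets $L_i^0$ are the *power cells*. We use two standard facts [14].

**(F1)** For each $\mu$ there is $h$ with $\Gamma(\mu)=\int\psi\,d\mu+\frac1m\sum_ih_i$. Every optimal plan then sends $r_i$ into $L_i^0$.

**(F2)** A plan is optimal if and only if it is concentrated on the graph of $\partial\phi$ for a convex function $\phi$. All optimal plans with the same marginals are then concentrated on that graph.

### 2.3 Points in Convex Position

Call a finite set *weakly convex* if each of its points maximizes $\langle e,\cdot\rangle$ over the set for some unit vector $e$. We use two results.

**(F3)** Any $m$ points in the plane contain $l\ge c\log m$ disjoint pairs with the following property. For each pair $j$ there is a unit vector $e_j$ such that both members maximize $\langle e_j,\cdot\rangle$ over the $2l$ points. To see this, take alternate edges of the convex polygon given by the Erdős–Szekeres theorem [15].

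**(F4)** If the ratio of the largest to the smallest distance among $m$ points of $\mathbb R^d$ is less than $am^{1/d}$, they contain a weakly convex subset of size at least $c(d,a)\,m^{(d-1)/(d+1)}$. This is due to Valtr [16] for $d=2$ and to Bukh and Dong [17, Theorem 1] in general.

The cited theorems assume general position. The forms above follow by perturbing the points and passing to a subsequence along which the selected indices are constant and the unit normals converge.

## 3. Spectral Clustering with a Cantor Reference

### 3.1 Motivation and Problem Formulation

When a distribution crosses a tie between two optimal plans, its embedding jumps. If the jump exceeds the gap to another cluster, sampling more densely does not repair the graph. The following definitions measure this effect.

**Definition 1 (Clustered data).** A finite family in $\mathcal P$, divided into $K$ groups of size at least two, is *$(\eta,\Delta)$-clustered* if:

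1. any two members of a group are joined by a chain in that group with steps of $W$-length at most $\eta$;
2. members of different groups are at $W$-distance at least $\Delta$.

**Definition 2 (Resolution).** A *neighborhood graph* joins either all pairs whose $D_R$-distance is at most a threshold, or each distribution to its $\tau$ nearest neighbors under $D_R$. It is *correct* if its connected components are the groups. The *resolution* $\operatorname{res}(R)$ is the infimum of those $\Delta$ for which there is $\eta>0$ such that every $(\eta,\Delta)$-clustered family has a correct neighborhood graph.

Correctness is the graph property assumed in [1, Definition 1]. With $W$ in place of $D_R$, the resolution would be zero. Thus $\operatorname{res}(R)$ measures the loss caused by linearization.

### 3.2 Algorithm

Let $n=\lceil\log_2m\rceil$. The *Cantor reference* $R^\star$ consists of any $m$ of the points
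$$r_\sigma=\sum_{t=1}^n\lambda^t\sigma_tu_t,\qquad\sigma\in\{\pm1\}^n,\tag{1}$$
with the following parameters.

- For $d=2$, take $u_t=(\cos\frac{\pi t}n,\sin\frac{\pi t}n)$ and $\lambda=\frac1{64n}$.
- For $d\ge3$, fix an integer $k=k(d)\ge d$ large enough for inequality (7) in Appendix B. For $1\le t\le k$, let $u_t$ be the unit vector in the direction $(1,t/k,\dots,(t/k)^{d-1})$. Extend with period $k$, and take $\lambda=k^{-2d^2}/16$.

A power diagram of $R^\star$ is a binary tree of almost flat cuts, with normals close to $u_t$ at depth $t$. The data determine where the cuts lie, but have almost no influence on their directions. This limits the number of long, thin cells.

**Algorithm 1: DDSC$_{\rm LOT}$ with the Cantor reference**

**Input:** $\mu_1,\dots,\mu_N\in\mathcal P$, $m$, $K$, $\gamma>0$, and a threshold or a neighbor count.

1. Construct $R^\star$ by (1).
2. Embed each $\mu_i$ by an optimal plan from $R^\star$.
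3. Form the neighborhood graph, with edge weights $\exp(-\gamma D_{R^\star}^2)$.
4. Apply normalized spectral clustering as in [1, Algorithm 1].

**Output:** $K$ clusters.

As in [1], the algorithm solves $N$ transport problems.

## 4. Theoretical Guarantees

The analysis rests on the worst-case size of the enlarged power cells,
$$\omega_R(\xi)=\sup_{h\in\mathbb R^m}\Big(\frac1m\sum_i\operatorname{diam}(L_i^\xi)^2\Big)^{1/2}.$$

**Lemma 1 (Cells control distances).** Let $\mu,\nu\in\mathcal P$ and $w=W(\mu,\nu)$. For every reference $R$ and every $\xi>0$,
$$w-2\omega_R(0)\le D_R(\mu,\nu)\le w+\omega_R(\xi)+\sqrt{8w/\xi}.$$

**Lemma 2 (Cells of the Cantor reference).** Let $\xi\ge0$. If $d=2$, then
$$\omega_{R^\star}(\xi)\le C(\Delta_m+n\lambda^{-n}\xi).$$
If $d\ge3$, then for every integer $0\le s\le n$,
$$\omega_{R^\star}(\xi)\le C(2^{-s/d}+\lambda^{-s}\xi).$$

Lemma 1 is a duality-gap argument of the kind used in [10]. Lemma 2 is the main estimate. For $d\ge3$, it says that the cells of every power diagram of $R^\star$ are, in mean square and up to a constant, as small as the cubes of a regular partition. The proofs are in Appendices A and B.

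### 4.1 Consistency Analysis

**Theorem 1 (Consistency of distances).** There are $C_0=C_0(d)$ and $\eta_m>0$ such that, for all $\mu,\nu\in\mathcal P$:

1. $D_{R^\star}(\mu,\nu)\ge W(\mu,\nu)-C_0\Delta_m$;
2. $D_{R^\star}(\mu,\nu)\le C_0\Delta_m$ whenever $W(\mu,\nu)\le\eta_m$.

For $d=2$, one can take $\eta_m=m^{-O(\log\log m)}$ as $m\to\infty$. For $d\ge3$, there is $\alpha=\alpha(d)>0$ with
$$D_{R^\star}(\mu,\nu)\le C\big(m^{-1/d}+W(\mu,\nu)^\alpha\big),\tag{2}$$
and one can take $\eta_m=m^{-1/(\alpha d)}$.

In particular, no jump of the embedding exceeds $C_0\Delta_m$. For $d\ge3$, the same proof applies to the infinite Cantor set.

**Corollary 1 (Stable transport from a thin source).** Let $d\ge3$ and $\theta>0$. There is a probability measure $\rho$, supported on a compact set of Hausdorff dimension less than $\theta$, with the following property. The optimal plan from $\rho$ to each $\mu\in\mathcal P$ is unique and is given by a map $T_\mu$, and
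$$\|T_\mu-T_\nu\|_{L^2(\rho)}\le C\,W(\mu,\nu)^\alpha.$$
Here $C,\alpha>0$ depend only on $d$ and $\theta$.

Gigli [18] characterized the sources from which optimal maps always exist, so the new content of the corollary is the rate. Both results are proved in Appendix C.

### 4.2 Correctness Analysis

**Theorem 2 (Correctness of clustering).** Suppose the data are $(\eta_m,\Delta)$-clustered with $\Delta>2C_0\Delta_m$. Consider any graph that contains all pairs with $D_{R^\star}\le C_0\Delta_m$ and no pair with $D_{R^\star}\ge\Delta-C_0\Delta_m$. This graph is correct, and Algorithm 1, with $K$-means solved exactly, returns the groups from it. In particular,
$$\operatorname{res}(R^\star)\le2C_0\Delta_m.$$

The graph with threshold $C_0\Delta_m$ always qualifies. So does a $\tau$-NN graph whose $\tau$-th neighbor distances lie strictly between the two bounds. The proof is in Appendix C.

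### 4.3 Optimality Analysis

A uniform distribution on $m$ points, when its optimal plan is unique, is embedded as an ordering of those points. Nothing is lost to quantization, but the obstruction remains.

**Theorem 3 (No reference does better).** For every $m$-point reference $R$, every $\eta>0$ and every integer $s\ge1$, there is an $(\eta,c\Delta_m)$-clustered family of $4s$ uniform $m$-point distributions, in two equal groups, with no correct neighborhood graph. For $s\le\tau<2s$, its $\tau$-NN graph has two components, each containing half of each group. Together with Theorem 2, this gives
$$c\,\Delta_m\le\inf_{|R|=m}\operatorname{res}(R)\le C\,\Delta_m.$$

The usual references can be compared with this optimum through (F4).

**Theorem 4 (Evenly spread references are suboptimal).** If $R$ has a weakly convex subset of size $l$, then $\operatorname{res}(R)\ge\frac14\sqrt{l/m}$. In particular:

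1. A cubic grid has resolution at least $\frac14m^{-1/(2d)}$.
2. If $R$ contains at least $m/a$ points whose largest-to-smallest distance ratio is less than $am^{1/d}$, then $\operatorname{res}(R)\ge c(d,a)\,m^{-1/(d+1)}$.
3. A standard Gaussian sample has resolution at least $c\,m^{-1/(d+1)}$ with probability at least $1-e^{-cm}$.

The proofs are in Appendices D and E.

## 5. Conclusion

This work determines, up to constants, the best resolution of LOT clustering in every fixed dimension $d\ge2$. It is attained by a Cantor-type reference and by no evenly spread one. In the plane, the Erdős–Szekeres theorem forces a logarithmic factor, and Szekeres's configuration matches it.

These are worst-case results. The hard data sets depend on the reference, so they do not contradict the experiments in [1, 3]. Our constants grow quickly with $d$, the reference requires high numerical precision, and the guarantees require densely sampled clusters. We have run no experiments. Finding the best Hölder exponent compatible with optimal resolution remains open.

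## Appendix A. Proof for Lemma 1

Choose $h$ for $\mu$ by (F1), and let $Z,Z'$ embed $\mu,\nu$. By convexity, $z_i\in L_i^0$. Hence $\bar\mu=\frac1m\sum_i\delta_{z_i}$ satisfies $W(\mu,\bar\mu)\le\omega_R(0)$. The same bound holds for $\nu$, and $W(\bar\mu,\bar\nu)\le\|Z-Z'\|$. This proves the lower bound.

For the upper bound, glue the chosen plan $(r_I,Y')$ for $\nu$ to an optimal coupling $(Y',Y)$ of $\nu$ and $\mu$. Since $|r_I|\le1$,
$$\Gamma(\mu)\ge\mathbb E\langle r_I,Y\rangle\ge\Gamma(\nu)-w.$$
By symmetry, $\Gamma(\nu)\ge\Gamma(\mu)-w$. Therefore
$$\mathbb Eg_I(Y)=\Gamma(\mu)-\mathbb E\langle r_I,Y\rangle\le2w.$$
By Markov's inequality, both $Y$ and $z_I$ lie in $L_I^\xi$ outside an event of probability at most $2w/\xi$. On that event, $|Y-z_I|\le2$. Thus $\mathbb E|Y-z_I|^2\le\omega_R(\xi)^2+8w/\xi$. The inequalities of Jensen and Minkowski give
$$\|Z'-Z\|\le(\mathbb E|Y'-z_I|^2)^{1/2}\le w+\omega_R(\xi)+\sqrt{8w/\xi}.\qquad\square$$

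## Appendix B. Proof for Lemma 2

### B.1 The tree of cuts

Fix $h$. Extend it to the discarded words in (1) by values so large that $\psi$ is unchanged on $B$. Since $m>2^{n-1}$, it suffices to bound the mean of $\operatorname{diam}(L_\sigma^\xi)^2$ over all $2^n$ words.

Write $b\preceq q$ if $b$ is a nonempty prefix of $q$. For a word $b$ of length $t\ge1$, let $b^*$ be $b$ with its last sign reversed. Put
$$v_b=b_tu_t,\qquad\psi_b(y)=\max_{\sigma\succeq b}\,(\langle r_\sigma,y\rangle-h_\sigma),\qquad f_b=\frac{\psi_b-\psi_{b^*}}{2\lambda^t}.$$
Then $f_{b^*}=-f_b$. Moreover, for all $y,z\in\mathbb R^d$,
$$f_b(y+z)\ge f_b(y)+\langle v_b,z\rangle-2\lambda|z|.\tag{3}$$
Indeed, let $\sigma$ attain $\psi_b(y)$ and let $\sigma'$ attain $\psi_{b^*}(y+z)$. Then
$$f_b(y+z)-f_b(y)\ge\langle r_\sigma-r_{\sigma'},z\rangle/(2\lambda^t).$$
By (1), the vector $(r_\sigma-r_{\sigma'})/(2\lambda^t)$ is within $\lambda/(1-\lambda)\le2\lambda$ of $v_b$, which proves (3).

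Fix $s\le n$ and set $\delta=\lambda^{-s}\xi$. For a word $q$ of length at most $s$, define
$$O_q=\{y\in\mathbb R^d:f_b(y)>0\ \text{for all }b\preceq q\},$$
$$E_q=\{y\in B:f_b(y)\ge-\delta\ \text{for all }b\preceq q\},\qquad\ell_q=\operatorname{diam}E_q.$$
The sets $O_q$ of words of equal length are disjoint. If $y\in L_\sigma^\xi$ and $b\preceq\sigma$, then $\psi_b(y)\ge\psi(y)-\xi\ge\psi_{b^*}(y)-\xi$. Hence $L_\sigma^\xi\subset E_q$ whenever $\sigma$ extends $q$. It remains to bound the diameters $\ell_q$.

Suppose $\ell_q>0$. Choose $y_q,y_q'\in E_q$ at distance $\ell_q$. Let $c_q$ be their midpoint and $e_q=(y_q'-y_q)/\ell_q$. For $|\zeta|\le\frac12$, the point $c_q+\ell_q\zeta$ lies in $2B$ and within $\ell_q$ of both endpoints. Applying (3) from each endpoint and keeping the better bound gives
$$f_b(c_q+\ell_q\zeta)\ge\ell_q\Big(\tfrac12|\langle v_b,e_q\rangle|+\langle v_b,\zeta\rangle-2\lambda\Big)-\delta\qquad(b\preceq q).\tag{4}$$

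### B.2 The plane

Take $s=n$, and let $q$ have length $n$ with $\ell_q>32n\delta$. The lines spanned by the $u_t$ make mutual angles of at least $\pi/n$. So all prefixes $b\preceq q$, with at most one exception, satisfy
$$|\langle v_b,e_q\rangle|\ge\sin\frac\pi{2n}\ge\frac1n.$$
Choose a unit vector $e'\perp e_q$ with $\langle v_b,e'\rangle\ge0$ for the exceptional prefix, if there is one. Consider
$$\zeta=xe_q+x'e',\qquad|x|\le\tfrac14,\qquad\tfrac1{16n}\le x'\le\tfrac1{8n}.$$
For every $b\preceq q$,
$$\tfrac12|\langle v_b,e_q\rangle|+\langle v_b,\zeta\rangle\ge\tfrac14|\langle v_b,e_q\rangle|+x'\langle v_b,e'\rangle\ge\tfrac1{16n}.$$
For an ordinary prefix, the middle expression is at least $\frac1{4n}-\frac1{8n}$. For the exceptional one, it is at least $x'(|\langle v_b,e_q\rangle|+|\langle v_b,e'\rangle|)\ge x'$.

By (4), $f_b(c_q+\ell_q\zeta)\ge\ell_q/(32n)-\delta>0$. Thus $O_q\cap2B$ contains a rectangle of area $\ell_q^2/(32n)$. These rectangles are disjoint, and $2B$ has area $4\pi$. Including the words with $\ell_q\le32n\delta$, we obtain
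$$2^{-n}\sum_q\ell_q^2\le128\pi n2^{-n}+(32n\delta)^2.$$
This proves the planar bound.

### B.3 Dimension at least three

We group the cuts into blocks of length $k$. The cuts of one block always leave room for a ball comparable in size to the resulting cell. If the ball lies inside the parent cell, we bound the diameter by volume. If it does not, it lies near the parent's boundary, where there is room for few such balls.

**Step 1: the directions.** Put $\kappa=k^{-d^2}$, so that $\lambda=\kappa^2/16$. Let $A$ have as its rows $d$ distinct vectors among $u_1,\dots,u_k$. The Vandermonde formula gives $|\det A|\ge d^{-d/2}k^{-d(d-1)/2}$, and the operator norm of $A$ is at most $\sqrt d$. Hence its least singular value is at least
$$\sqrt d\,d^{-d}k^{-d(d-1)/2}\ge\sqrt d\,\kappa.$$
This has two consequences.

- For each unit vector $e$, at most $d-1$ of the $k$ directions satisfy $|\langle u_t,e\rangle|<\kappa$.
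- Given at most $d$ of the directions, with arbitrary signs, some unit vector has inner product at least $\kappa$ with each. To find it, complete them to a matrix $A$, apply $A^{-1}$ to the sign vector, and normalize.

**Step 2: a ball for each large child.** Let $M=2^k$, and let $p$ have length $jk$ with $(j+1)k\le s$. Its *children* are its $M$ extensions $q$ of length $(j+1)k$. Call $q$ *large* if $\ell_q>\delta/\lambda$. Call the $k$ prefixes of $q$ that are longer than $p$ *new*.

Let $q$ be large. By Step 1, there is a unit vector $\zeta_0$ such that $\langle v_b,\zeta_0\rangle\ge\kappa$ for every new prefix with $|\langle v_b,e_q\rangle|<\kappa$. If $|\zeta-\frac\kappa4\zeta_0|\le\lambda$, then $|\zeta|\le\frac12$, and every new prefix satisfies
$$\tfrac12|\langle v_b,e_q\rangle|+\langle v_b,\zeta\rangle\ge\min\Big(\frac{\kappa^2}4,\frac\kappa2-\frac\kappa4\Big)-\lambda=3\lambda.$$
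By (4), all new $f_b$ are therefore positive on a ball $\beta_q\subset2B$ of radius $\lambda\ell_q$. Each point of $\beta_q$ is within $\ell_q$ of $y_q\in E_p$. The balls of different children of $p$ are disjoint, because $f_{b^*}=-f_b$.

Call a large child *inner* if $\beta_q\subset O_p$, and *outer* otherwise.

**Step 3: inner children.** An inner child has $\beta_q\subset O_q$. So the inner balls of the entire generation are disjoint subsets of $2B$, and $\sum_{\rm inner}\ell_q^d\le(2/\lambda)^d$. By Hölder's inequality,
$$M^{-(j+1)}\sum_{\rm inner}\ell_q^2\le4\lambda^{-2}M^{-2(j+1)/d}.\tag{5}$$

**Step 4: outer children.** Fix $p$. For each outer child $q$, choose $x_q\in\beta_q$ and $b(q)\preceq p$ with $f_{b(q)}(x_q)\le0$. Call $v_{b(q)}$ the *type* of $q$. By periodicity there are at most $2k$ types, however long $p$ is.

Consider the outer children of one type $v$ with $\varrho/2<\ell_q\le\varrho$. We claim that the union of their balls meets each line parallel to $v$ in a set of diameter at most $4\varrho$.

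Suppose $q,q'$ are such children, with $x\in\beta_{q'}$ and $x+av\in\beta_q$ for some $a\ge0$. Then $x_q-y_{q'}=av+z$ with $|z|\le2\lambda\varrho+\varrho\le2\varrho$. Since $y_{q'}\in E_p$, we have $f_{b(q)}(y_{q'})\ge-\delta\ge-\varrho$. Using (3) and $2\lambda\le\frac18$,
$$0\ge f_{b(q)}(x_q)\ge-\varrho+a-2\varrho-\tfrac18(a+2\varrho).$$
Thus $a<4\varrho$, as claimed.

The union lies within $2\ell_p$ of any fixed point of $E_p$. By Fubini's theorem, its volume is at most $4\varrho(4\ell_p)^{d-1}$. The balls are disjoint and have radius at least $\lambda\varrho/2$. Summing over types, the number of outer children with $\varrho/2<\ell_q\le\varrho$ is at most
$$F\,(\ell_p/\varrho)^{d-1},\qquad F=\frac{2k(8/\lambda)^d}{\operatorname{vol}(B)}.$$

Put $d'=d-\frac12$. Since $\ell_q\le\ell_p$, summing over $\varrho=2^{-i}\ell_p$ for $i\ge0$ gives
$$\sum_{\rm outer}\ell_q^{d'}\le F\ell_p^{d'}\sum_{i\ge0}2^{-i/2}\le4F\ell_p^{d'}.$$
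As $d'>2$, Hölder's inequality yields
$$\frac1M\sum_{\rm outer}\ell_q^2\le(4F/M)^{2/d'}\ell_p^2.\tag{6}$$
For fixed $d$, the number $F$ is polynomial in $k$, whereas $M=2^k$. Since $d'<d$, every sufficiently large $k$ satisfies
$$(4F/M)^{2/d'}\le\tfrac12M^{-2/d}.\tag{7}$$

**Step 5: the recursion.** Let $S_j$ be the mean of $\ell_p^2$ over words of length $jk$, so $S_0=4$. Combining (5)–(7) and including the children that are not large,
$$S_{j+1}\le\tfrac12M^{-2/d}S_j+4\lambda^{-2}M^{-2(j+1)/d}+\lambda^{-2}\delta^2.$$
By induction, $S_j\le8\lambda^{-2}M^{-2j/d}+2\lambda^{-2}\delta^2$. Take $j=\lfloor s/k\rfloor$. Since $k$ and $\lambda$ depend only on $d$, the lemma follows. $\square$

## Appendix C. Proofs for Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Lemma 2 gives $\omega_{R^\star}(0)\le C\Delta_m$, so Lemma 1 proves the first assertion. Write $w=W(\mu,\nu)$.

For $d=2$, take $\xi=\lambda^n\Delta_m/n$ and $\eta_m=\xi\Delta_m^2$. If $w\le\eta_m$, each term in the upper bound of Lemma 1 is at most $C\Delta_m$.

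For $d\ge3$ and $0<w\le1$, take $\xi=\sqrt w$. Let $s\le n$ be the largest integer with $\lambda^{-s}\le w^{-1/4}$. The two lemmas give
$$D_{R^\star}(\mu,\nu)\le C(2^{-s/d}+w^{1/4}).$$
Either $s=n$ or $\lambda^{s+1}<w^{1/4}$. This proves (2) with $\alpha=1/(4d\log_2(1/\lambda))$. For $w=0$, take $s=n$ and let $\xi\to0$. For $w>1$, use $D_{R^\star}\le2$. $\square$

**Corollary 1.** Let $\rho$ be the law of (1) with $n=\infty$ and independent fair signs. Its support is covered by $2^s$ balls of radius $2\lambda^{s+1}$. Its dimension is therefore at most $1/\log_2(1/\lambda)$, which is less than $\theta$ for large $k$.

Kantorovich duality gives (F1) with a continuous function $h$ on the compact support, so all maxima in B.1 are attained. Appendices A, B.1 and B.3 then apply with averages over the reference replaced by integrals against $\rho$, and with every $s\ge0$ allowed.

Taking $\xi=0$ and $s\to\infty$ shows that $\rho$-almost every power cell has diameter zero. Hence the optimal plan is unique and is a map. The proof of (2), with no upper limit on $s$, gives the stated estimate. $\square$

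**Theorem 2.** By Theorem 1, every step of a chain in Definition 1 is an edge, and no edge joins different groups. So the graph is correct. Let $S$ be its degree matrix. The kernel of the normalized Laplacian is spanned by the vectors $S^{1/2}\mathbf 1_G$, where $G$ ranges over the groups. After row normalization, the spectral embedding takes $K$ orthonormal values, one on each group. The groups are then the only partition with zero $K$-means cost. $\square$

## Appendix D. Proof for Theorem 3

We first record how to make a plan unique.

**Lemma 3 (Breaking ties).** Let $(r_I,Y)$ be a finitely supported optimal plan and let $0<t<1$. Then $(r_I,(1-t)Y+tr_I)$ is the unique optimal plan between its marginals.

*Proof.* Take $\phi$ from (F2). The new plan lies on the graph of $\partial\phi_t$, where $\phi_t=(1-t)\phi+\frac t2|\cdot|^2$. So it is optimal, and every optimal plan lies on that graph. By strict convexity, the sets $\partial\phi_t(r_i)$ are disjoint. Each target atom therefore has only one possible source. $\square$

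Call an ordering $Z$ of a multiset *optimal* if $r_i\mapsto z_i$ is an optimal plan.

**Lemma 4 (A large tie).** For every reference $R$, some multiset of $m$ points in $B$ has two optimal orderings $Z,Z'$ with $\|Z-Z'\|\ge c\Delta_m$.

*Proof for $d=2$.* Take the $l$ pairs from (F3). Let $P$ be their convex hull and $\phi=\operatorname{dist}(\cdot,P)$. This function is convex and 1-Lipschitz. Both $0$ and $e_j$ are subgradients at both members of pair $j$. Assign $0$ to one member and $e_j$ to the other, and assign any subgradient to each remaining reference point. This defines $Z$. Swapping within every pair defines $Z'$. Both orderings are optimal by (F2), and $\|Z-Z'\|^2=2l/m\ge c(\log m)/m$.

*Proof for $d\ge3$.* Let $l=\lfloor m/2\rfloor$. Choose centers $c_1,\dots,c_{l+1}\in\frac12B$ at mutual distance at least $4a$, where $a=cm^{-1/d}\le\frac12$. Fix a unit circle $S^1\subset\mathbb R^d$ centered at the origin. For $\theta\in(S^1)^l$, consider the cloud of points $c_j\pm a\theta_j$ for $j\le l$, together with $c_{l+1}$ if $m$ is odd. Its points lie in $B$ and are at least $2a$ apart.

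Index the paired points by $(j,\pm)$. A *labeling* $\pi$ is a bijection from the indices of all $m$ points to $\{1,\dots,m\}$. It defines an ordering $Z(\pi,\theta)$ and signs
$$\chi_j(\pi)=\operatorname{sign}\big(\pi(j,+)-\pi(j,-)\big).$$
For $T>0$, give $\pi$ probability proportional to $\exp\big(T\sum_i\langle r_i,z_i(\pi,\theta)\rangle\big)$, and put $G_j(\theta)=\mathbb E\chi_j(\pi)$.

The map $G:(S^1)^l\to\mathbb R^l$ is continuous. Replacing $\theta_j$ by $-\theta_j$ exchanges the points of pair $j$, so it negates $G_j$ and preserves the other coordinates. Every such map has a zero. This is a standard Borsuk–Ulam theorem for products of spheres; see [19]. Indeed, $G$ is a section of the sum of the $l$ tautological line bundles over $(\mathbb{RP}^1)^l$. The top Stiefel–Whitney class of that sum is the product of the $l$ generators, which is nonzero.

Choose a zero for each $T$ and let $T\to\infty$. Along a subsequence, both the zeros and the distributions on labelings converge. The limiting distribution is supported on optimal labelings of the limiting cloud, and under it every $\chi_j$ has mean zero. Two independent labelings therefore disagree in $l/2$ signs on average.

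Choose two that disagree in at least $l/2$ signs. At least $l/2$ points then change label, so the orderings differ in at least $l/2$ positions. Hence
$$\|Z-Z'\|^2\ge\frac l{2m}(2a)^2\ge\frac23a^2.\qquad\square$$

*Proof of Theorem 3.* Scale the orderings of Lemma 4 by $\frac12$, and put $J=\|Z-Z'\|\le1$. Choose a vector $v$ with $|v|=J/4$. For small $t>0$, set
$$A=(1-t)Z+tR,\qquad A'=(1-t)Z'+tR.$$
From each of the four clouds $A$, $A'$, $A+v$, $A'+v$, form a batch of $s$ translates by distinct vectors of length at most $t$. For $t\le\frac18$, all points lie in $B$. By Lemma 3 and translation invariance, each cloud is embedded as its displayed ordering. The first two batches form one group, and the last two form the other.

As $t\to0$, Wasserstein distances tend to $0$ within groups and to $J/4$ between groups. So the family is $(\eta,J/5)$-clustered for small $t$. The limits of the LOT distances are:

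- $0$ within a batch;
- $J/4$ between the batches of $A$ and $A+v$, and between those of $A'$ and $A'+v$;
- at least $3J/4$ for all other pairs.

Thus, for small $t$, every distribution is closer to a whole batch of the wrong group than to the other half of its own group. A neighborhood graph that connects a group must also join the two groups, so none is correct. For $s\le\tau<2s$, one component consists of the batches of $A$ and $A+v$, and the other consists of those of $A'$ and $A'+v$. $\square$

## Appendix E. Proof for Theorem 4

Let $r_1,\dots,r_l$ be weakly convex, with unit normals $e_i$ and convex hull $P$. Put $\phi=\operatorname{dist}(\cdot,P)$. For $i>l$, choose $y_i\in\partial\phi(r_i)$, with $y_i=0$ if $r_i\in P$ and $|y_i|=1$ otherwise.

Define two plans, both sending $r_i$ to $y_i$ for $i>l$. For $i\le l$, the first splits the mass of $r_i$ equally between $0$ and $e_i$, and the second sends it to $e_i/2$. Both plans are optimal by (F2), and they give the same embedding. The first target is supported on the origin and the unit sphere. The second has mass $l/m$ at radius $\frac12$. Their Wasserstein distance is therefore at least $\frac12\sqrt{l/m}$.

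Scale both targets by $\frac12$ and apply Lemma 3 with small $t$. We obtain $\mu,\nu$ with unique optimal plans, equal embeddings, and $W(\mu,\nu)\ge\frac14\sqrt{l/m}-O(t)$. Form two groups by pairing each measure with its translate by the same arbitrarily small nonzero vector. Every distribution has its nearest LOT neighbor in the wrong group, so no neighborhood graph is correct. Letting $t\to0$ gives $\operatorname{res}(R)\ge\frac14\sqrt{l/m}$.

A face of a cubic grid is weakly convex and has $m^{1-1/d}$ points, which proves assertion 1. Assertion 2 follows from (F4).

For assertion 3, divide $[0,1]^d$ into cubes of side $1/g$, where $g=\lceil m^{1/d}\rceil$, and keep those whose indices are all odd. There are at least $m/2^d$ such cubes, at mutual distance at least $1/g$. Each contains a sample point with probability at least $c$. Moving one sample point changes the number of occupied cubes by at most one. By the bounded differences inequality, at least $cm$ of them are occupied with probability at least $1-e^{-cm}$, after decreasing $c$. Choose one point from each occupied cube and apply assertion 2. $\square$
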